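# Rank Two Suffices for Parameter-Free Attention Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

The attention controller of Zhang et al. (2024) uses one low-rank map as query, key and value. This paper asks what the rank of that map contributes once several heads can be summed or alternated in time. The answer has a threshold at two. An exact formula writes a head of any rank as an average of derivatives of rank-two heads, whereas sums of rank-one heads cannot approximate it. As a consequence, on every dataset the controllability margin at rank two is within a polylogarithmic factor of the margin at any higher rank. On $N$ random samples with $d$-dimensional tokens, the margin is $\exp(-N^{1/(2d)+o(1)})$ for all ranks from two to $d$, and $O(\exp(-cN^{1/(d+1)}))$ for rank one. We also determine the price of lowering the rank. If $2\le r<R$ and $R-r$ is even, reproducing a rank-$R$ head to accuracy $\delta$ takes $\Theta(\log^{2(R-r)}(1/\delta))$ heads of rank $r$, and the least total output weight is $\Theta(\log^{R-r}(1/\delta))$.

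## 1. Introduction

Parameter-efficient fine-tuning adapts a frozen network through small trainable modules, such as the low-rank matrices of LoRA (Hu et al., 2021) and AdaptFormer (Chen et al., 2022). The rank is usually their main capacity parameter.

Zhang et al. (2024) treat these modules as controls of the frozen dynamics. Their sufficient condition for local controllability requires the controller's outputs to span all directions over the dataset. To meet it, they add a cross-patch attention (CPA) in which the output of the low-rank module serves as query, key and value. They check the condition numerically through singular values. They also observe that two heads of rank 32 perform at least as well as one head of rank 64.

This raises a question: can more heads always replace a higher rank, and what controllability is lost in the exchange? For a linear controller the answer is immediate, since a rank-$R$ matrix is a sum of $R$ rank-one matrices. In CPA, the softmax couples all $R$ directions. A head also cannot choose its query and key subspaces separately. One might therefore expect every additional rank to supply something that lower ranks cannot approximate.

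We show that this happens only once, between ranks one and two. Attention depends on its score matrix $M$ through limits of combinations of the powers $(h^\top Mx)^\ell$. Each power sees only the restriction of $M$ to a plane. An inversion formula from integral geometry then recovers a head from its rank-two compressions, for all inputs and all sequence lengths at once.

The contributions are as follows. (1) We prove an exact rank-reduction formula for CPA. (2) We show that rank two has nearly the controllability margin of any higher rank on every dataset, and that rank one does not. (3) We give matching upper and lower bounds on the heads and the gain needed to bridge an even rank gap.

## 2. Related Works

**Controllability of Attention.** Simultaneous control of finitely many samples has been studied for neural ODEs (Cuchiero et al., 2020) and generic equivariant systems (Agrachev & Letrouit, 2024). Marcotte & Bruna (2026) prove universal interpolation for residual self-attention. Their Lemma 3.1 shows that rank-one heads with independent query, key and value matrices satisfy the span condition when the tokens are pairwise non-collinear. Such a qualitative condition does not distinguish between ranks. We measure how strongly the condition holds for tied heads with bounded weights, and there the rank matters.

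**Rank versus Heads.** Bhojanapalli et al. (2020) identify the rank bottleneck of a single head, and Conangla Planes (2026) bounds the error of a low-rank update to one head. The closest work is Amsel et al. (2024). They show that low-rank attention needs exponentially many heads, in the dimension, to approximate nearest-neighbor retrieval accurately. In fixed dimension, their stated lower bounds stay bounded as the error tends to zero. We fix a softmax head as the target and determine the order of growth in the accuracy. Our construction uses tied heads, while our lower bound on the head count also covers untied ones.

**Integral Geometry and Ridge Functions.** The inversion step in Theorem 4.1 is the fractional integration on matrix cones of Gårding (1947), as applied to Grassmannians by Grinberg & Rubin (2004). Our contribution there is to recognize that it applies to attention. The rank-one obstruction is the equation of John (1938). The head-count lower bound combines two classical ideas: annihilating ridge functions by differential operators (Diaconis & Shahshahani, 1984), and the positivity of the catalecticant of a power of a quadratic form (Reznick, 1992). Geuchen et al. (2024) obtain sharp worst-case rates for multivariate ridge functions over Sobolev classes. Such rates give no lower bound for one fixed analytic target.

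## 3. A Control Formulation of Rank Reduction

### 3.1. Preliminary and Notations

A sample is a sequence $X=(x_1,\dots,x_m)$ of tokens in $\mathbb R^d$, where $m,d\ge2$. Samples lie in $\Omega=\{X:|x_i|\le1\text{ for all }i\}$. For $u=(W,b)$ with $W\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$, the controller of Zhang et al. (2024, Sections 5.2 and 6.2) is

$$g(u,X)_i=y_i+\sum_{j}\frac{\exp(y_i\cdot y_j)}{\sum_l\exp(y_i\cdot y_l)}\,y_j,\qquad y_i=Wx_i+b. \tag{1}$$

We call $g(u,\cdot)$ a *head*, and its rank is the rank of $W$. As in that paper, the control set is compact. Fix $\rho>0$ and put

$$\mathcal U_r=\{(W,b):\operatorname{rank}W\le r,\ \|W\|\le\rho,\ |b|\le\rho\},$$

where $\|\cdot\|$ is the operator norm. For a matrix $T$, write $Tu=(TW,Tb)$. Every orthogonal $O$ satisfies

$$g(Ou,X)_i=O\,g(u,X)_i. \tag{2}$$

The letters $c,C$ denote positive constants that may change from line to line.

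### 3.2. Heads, Gain and Margin

A multi-head controller is a sum $\sum_{j=1}^H\lambda_jg(u_j,\cdot)$ with real weights. Its *gain* is $\sum_j|\lambda_j|$. By (2) with $O=-I$, a controller of gain $\Gamma$ is $\Gamma$ times a convex combination of heads. A single head produces such combinations on average by switching in time (Zhang et al., 2024, Lemma A.1). The gain is thus the factor by which its control scale must grow.

**Definition 3.1.** Consider all multi-head controllers with $u_j\in\mathcal U_r$ that are within $\delta$ of $g(u,\cdot)$ at every token of every $X\in\Omega$. Let $H_r(u,\delta)$ be the least number of heads among them, and $\Gamma_r(u,\delta)$ the infimum of their gains.

**Definition 3.2.** The *controllability margin* of a dataset $X_1,\dots,X_N\in\Omega$ at rank $r$ is

$$\gamma_r=\min_{\sum_{n,i}|p_{ni}|=1}\ \max_{u\in\mathcal U_r}\ \sum_{n,i}p_{ni}\cdot g(u,X_n)_i,\qquad p_{ni}\in\mathbb R^d. \tag{3}$$

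By duality, $\gamma_r$ is the largest speed such that every assignment of token velocities up to that speed is a convex combination of controller outputs. The span condition of Zhang et al. holds at the dataset exactly when $\gamma_r>0$.

## 4. Controllability Analysis

We first state the reduction formula and then apply it to the margin. Full proofs are in Appendix A.

### 4.1. An Exact Reduction Formula

For tokens $y_1,\dots,y_m\in\mathbb R^R$ and a symmetric $R\times R$ matrix $M$, define

$$G(M)_i=M\Big(y_i+\sum_j\frac{\exp(y_i^\top My_j)}{\sum_l\exp(y_i^\top My_l)}\,y_j\Big).$$

Up to a constant vector, $G(I)$ is a rank-$R$ head written in coordinates on its range. If $M\succeq0$ has rank $r$, then $G(M)$ is a combination of $2r$ heads of rank at most $r$ (Appendix A.3).

Let $2\le r<R$, and let $V$ be a uniformly random $(R-r+2)\times2$ matrix with orthonormal columns. For a symmetric $2\times2$ matrix $S$ with coordinates $s_{11},s_{22},s_{12}$, put

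$$M(V,S)=I_{r-2}\oplus VSV^\top,\qquad \Box=4\,\partial_{11}\partial_{22}-\partial_{12}^2,$$

where $\partial_{ab}=\partial/\partial s_{ab}$. The matrix $M(V,S)$ has rank at most $r$.

**Theorem 4.1.** *If $R-r=2q$ is even, then for every $m$ and all $y_1,\dots,y_m\in\mathbb R^R$,*

$$G(I)=\frac1{(2q)!}\;\mathbb E_V\,\Box^q\Big[(\det S)^{q-\frac12}\,G\big(M(V,S)\big)\Big]_{S=I}. \tag{4}$$

*Proof Idea.* It suffices to treat $f(M)=(h^\top Mx)^\ell$. Average $f$ over a random rank-two Wishart block. Since $f$ sees only a plane, the average can be computed either in dimension $2q+2$ or in dimension two. The results are two Laplace transforms that differ by the $q$-th power of a determinant, which is the symbol of $\Box^q$. □

*Remark 4.2.* An odd gap reduces to an even one by appending a zero coordinate to the tokens. Equation (9) gives a more economical formula for a gap of one.

### 4.2. What Rank Contributes to Controllability

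The next theorem compares ranks on the same data and under the same weight bound.

**Theorem 4.3.** *For $2\le R\le d$ and every dataset with $\gamma_R>0$,*

$$\gamma_R\ \ge\ \gamma_2\ \ge\ \frac{c\,\gamma_R}{\log^{2R-2}(2+1/\gamma_R)}.$$

*The constant $c$ depends on $R$ and $\rho$, but not on $N$, $m$, $d$ or the data.*

The logarithmic loss is small on the scale at which margins decay.

**Theorem 4.4.** *The following hold for $N\ge2$, with constants depending only on $d,m,\rho$.*

*(i) Every dataset of size $N$ satisfies*

$$\gamma_1\le C\exp\big(-cN^{1/(d+1)}\big),\qquad \gamma_d\le C\exp\big(-cN^{1/(2d)}\big).$$

*(ii) If the samples are independent and uniform in $\Omega$, then with probability at least $1-1/N$,*

$$\gamma_2\ge\exp\big(-CN^{1/(2d)}\log N\big).$$

*Proof Idea.* To accuracy $e^{-ck}$, a head is linear in $O(k^{2d})$ features of the data. Each feature is a monomial in the query times a statistic of its context. At rank one only $O(k^{d+1})$ combinations of them occur. This gives (i). For (ii), we combine the features into a polynomial that vanishes at all tokens but one, and show that its remaining value is not too small. □

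Since $2d>d+1$, passing from rank one to rank two changes the exponent of the decay. No further increase of the rank changes it.

## 5. Multi-Head Controller Design

We now replace a given head on all inputs at once.

### 5.1. Rank One Is Not Enough

**Proposition 5.1.** *If $\operatorname{rank}W\ge2$, then $g((W,b),\cdot)$ has positive uniform distance on $\Omega$ from the span of all heads of rank at most one. This holds with no bound on their number, weights or gain.*

The obstruction comes from weight tying. A rank-one head reads its queries and keys along the same direction, which forces a linear differential equation that the target violates.

### 5.2. Trading Rank for Heads or Gain

**Theorem 5.2.** *Let $2\le r<R\le d$. Let $u=(W,b)$ have rank exactly $R$, with $\|W\|<\rho$ and $|b|<\rho$. Put $L=\log(1/\delta)$. If $R-r$ is even, then as $\delta\to0$,*

$$\Gamma_r(u,\delta)=\Theta\big(L^{R-r}\big),\qquad H_r(u,\delta)=\Theta\big(L^{2(R-r)}\big).$$

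*If $R-r$ is odd, the same lower bounds hold, together with*

$$\Gamma_r(u,\delta)=O\big(L^{R-r}\log L\big),\qquad H_r(u,\delta)=O\big(L^{2(R-r)+2}\big).$$

*The constants may depend on $u,\rho,m$, and the upper bounds are uniform in $m$. The lower bound on the number of heads remains valid for untied softmax heads with key matrices of rank at most $r$, arbitrary affine query, value and skip maps, and unbounded weights.*

*Proof Idea.* Accuracy $\delta$ corresponds to polynomial degree $k\asymp L$. Formula (4) takes $R-r$ derivatives, and each costs a factor $k$ in gain. It averages over a Grassmannian of dimension $2(R-r)$, where a cubature rule has $O(k^{2(R-r)})$ nodes.

Conversely, the $1/k$-neighborhood of an $r$-dimensional key subspace fills a fraction $O(k^{-(R-r)})$ of query space. This forces the gain. If there are too few heads, a differential operator of order $O(k)$ annihilates all of them but not the target. □

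*Remark 5.3.* For even gaps, giving the small heads their own query, key and value matrices does not improve the order of the head count. The two upper bounds come from different constructions, and we do not claim that one controller attains both.

## 6. A Toy Example

The case $R=4$, $r=2$ can be checked by hand. Take $f(M)=M_{12}^2$ and $f(M)=M_{11}^2$. Their averages over $V$ are

$$\frac{3(\operatorname{tr}S)^2-8\det S}{72}\qquad\text{and}\qquad\frac{3(\operatorname{tr}S)^2-4\det S}{24}.$$

At $S=I$ these equal $1/18$ and $1/3$, while the true values $f(I)$ are $0$ and $1$. Plain averaging over random planes is therefore biased, even after rescaling.

The functional $F\mapsto\frac12\Box[(\det S)^{1/2}F]_{S=I}$ sends $(\operatorname{tr}S)^2$ to $16$ and $\det S$ to $6$. It returns $(48-48)/72=0$ and $(48-24)/24=1$, as required.

## 7. Conclusion

For the parameter-free attention controller, rank two is the smallest rank from which all others can be rebuilt. Higher ranks improve the controllability margin by at most a polylogarithmic factor, and they save an explicit power of $\log(1/\delta)$ in heads or gain.

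These results are asymptotic, with constants that depend on the rank, and they do not predict accuracy after training. The lower bounds concern sums of heads and first-order controllability, not compositions of layers. We leave open the exact orders for odd gaps and the sharpness of the exponent $1/(d+1)$ at rank one.

## A. Proofs of Theorems and Propositions

### A.1. Auxiliary Results

For tokens $Y=(y_1,\dots,y_m)$ in $\mathbb R^D$, let

$$\Lambda_Y(\xi)=\log\Big(\frac1m\sum_je^{\xi\cdot y_j}\Big).$$

Its gradient is the softmax average of the tokens at query $\xi$.

**Lemma A.1.** *Fix $D,B,T$ and an integer $j_0$. If all $|y_j|\le B$, then for each $k\ge1$ there is a polynomial $\Lambda_{Y,k}$ of degree at most $k$ with*

$$\|\Lambda_Y-\Lambda_{Y,k}\|_{C^{j_0}([-T,T]^D)}\le Ce^{-ck}.$$

*The constants are independent of $m$ and $Y$.*

*Proof.* If $|\operatorname{Im}\xi|<1/B$, each $e^{\xi\cdot y_j}$ has real part at least $e^{-B|\xi|}\cos1$. So $\Lambda_Y$ is holomorphic and uniformly bounded on a fixed product of Bernstein ellipses around the cube. Its tensor Chebyshev coefficients decay geometrically in the total degree, while the derivatives of Chebyshev polynomials grow polynomially. Truncate the expansion. □

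Expanding in Legendre polynomials gives $C_0=C_0(D)\ge1$ such that every polynomial $P$ of degree at most $\ell$, where $\ell\ge1$, satisfies

$$\text{each coefficient of }P\text{ has modulus at most }C_0^\ell\,\|P\|_{L^2([-1,1]^D)}. \tag{5}$$

The next lemma is a standard form of propagation of smallness.

**Lemma A.2.** *Fix a polydisc $\Delta\subset\mathbb C^D$ and a real ball $B\subset\Delta$, both centered at $0$. For each $A\ge2$ there is $A'$ such that the following holds for all $k\ge1$. Let $w$ be holomorphic on $\Delta$ with $|w|\le A^k$. If some Taylor coefficient of $w$ at $0$, of order at most $Ak$, has modulus at least $A^{-k}$, then $\|w\|_{L^2(B)}\ge(A')^{-k}$.*

*Proof.* Rescale so that $B\supset[-1,1]^D$ and $\Delta$ contains the closed polydisc of radius $2C_0$. This only changes the constants. By Cauchy's estimate, the homogeneous part of $w$ of degree $j$ is at most $A^k(2C_0)^{-j}$ on the cube. Applying (5) to the Taylor polynomial of degree $\ell\ge Ak$ gives

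$$A^{-k}\le C_0^\ell\|w\|_{L^2(B)}+2^{D/2}A^k2^{-\ell}.$$

Take $\ell$ to be a large multiple of $k$. □

**Test samples.** We will use tokens in arithmetic progression, $y_i=z+(i-1)h$. For these,

$$\Lambda_Y(\xi)=\xi\cdot z+\int_0^{\xi\cdot h}\sigma(t)\,dt,\qquad \sigma(t)=\tfrac{m-1}2+\tfrac m2\coth\tfrac{mt}2-\tfrac12\coth\tfrac t2.$$

Write $\sigma(t)=\sum_\ell a_\ell t^\ell$. For even $\ell\ge2$, the Bernoulli numbers satisfy $|B_\ell|/\ell!\ge2(2\pi)^{-\ell}$, so

$$|a_{\ell-1}|=\frac{|B_\ell|\,(m^\ell-1)}{\ell!}\ge\pi^{-\ell}. \tag{6}$$

### A.2. Proof of Theorem 4.1

**Reduction to polynomials.** Let $\mathcal P_k$ be the span of the functions $M\mapsto(h^\top Mx)^\ell$ on symmetric matrices, where $h,x\in\mathbb R^R$ and $0\le\ell\le k$.

Powers of linear forms span all polynomials, so $M\mapsto\Lambda_{Y,k}(Mx)$ belongs to $\mathcal P_k$ for every $x$. Since $\mathcal P_k$ is finite-dimensional, so do its derivatives in $x$. Hence every coordinate of

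$$G_k(M)_i=My_i+M\nabla\Lambda_{Y,k}(My_i)$$

lies in $\mathcal P_k$. By Lemma A.1, on bounded sets of matrices and tokens,

$$\|G-G_k\|_{C^{R}}\le Ce^{-ck}, \tag{7}$$

where derivatives are taken in $M$. It therefore suffices to prove (4) for $f(M)=(h^\top Mx)^\ell$.

**A Laplace transform identity.** Let $\nu=R-r+2$, of either parity. Choose $Z_0\in\mathbb R^{\nu\times2}$ with orthonormal columns whose span contains the projections of $h$ and $x$ to the last $\nu$ coordinates. Then $f(I_{r-2}\oplus A)=\phi(Z_0^\top AZ_0)$ for a polynomial $\phi$. Put

$$F(S)=\mathbb E_Vf(M(V,S)),\qquad\psi(S)=\mathbb E_{O}\,\phi(OSO^\top),$$

where $O$ is uniform in $O(2)$. Both are polynomials invariant under orthogonal conjugation, and $\psi(I)=f(I)$.

For $\Theta\succ0$, let $Z\in\mathbb R^{\nu\times2}$ have independent rows with density proportional to $e^{-v^\top\Theta v}$. In the polar decomposition $Z=VS^{1/2}$, the factor $V$ is uniform and independent of $S$. The matrix $S$ has the Wishart density (Muirhead, 1982)

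$$c_\nu(\det\Theta)^{\nu/2}(\det S)^{(\nu-3)/2}e^{-\operatorname{tr}\Theta S},\qquad S\succ0.$$

The same statements hold for $Z_0^\top Z$ with $\nu$ replaced by $2$. Computing $\mathbb E\,\phi(Z_0^\top ZZ^\top Z_0)$ in both ways gives

$$(\det\Theta)^{(\nu-2)/2}\,\mathcal L\big[(\det S)^{(\nu-3)/2}F\big]=c'_\nu\,\mathcal L\big[(\det S)^{-1/2}\psi\big]. \tag{8}$$

Here $\mathcal L$ is the Laplace transform over the positive cone. It is injective on tempered distributions supported in the closed cone, and it turns $\Box$ into multiplication by $4\det\Theta$.

**Even gap.** For $\nu=2q+2$, equation (8) gives

$$\Box^q\big[(\det S)^{q-1/2}F\big]=c''_q(\det S)^{-1/2}\psi$$

inside the cone, with $c''_q$ independent of $f$. Take $f=1$ and use $\Box(\det S)^a=2a(2a+1)(\det S)^{a-1}$ to find $c''_q=(2q)!$. Evaluating at $S=I$ proves (4). □

**Gap one.** We also need the case $\nu=3$. Since $(\det\Theta)^{-1/2}=\pi^{-1}\int_{\mathbb R^2}e^{-v^\top\Theta v}dv$, equation (8) shows that $(\det S)^{-1/2}\psi$ is a fixed multiple of $\Box J$, where

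$$J(S)=\int_{vv^\top\prec S}F(S-vv^\top)\,dv.$$

In polar coordinates, $J/\pi$ is the average over unit vectors $e$ of

$$J_e(S)=\int_0^{1/(e^\top S^{-1}e)}F(S-t\,ee^\top)\,dt.$$

By invariance, $\Box J_e(I)$ does not depend on $e$. In the coordinates $(s_{11},s_{22},s_{12})$,

$$J_{e_2}(S)=\int_{s_{12}^2/s_{11}}^{s_{22}}F(s_{11},t,s_{12})\,dt.$$

Apply $\Box$ at $S=I$ and normalize with $f=1$. Writing $D_t=\operatorname{diag}(1,t)$, we obtain for all $f\in\mathcal P_k$

$$f(I)=F(D_0)+2\,\partial_{11}F(I)-\frac12\int_0^1\partial_{12}^2F(D_t)\,dt. \tag{9}$$

### A.3. Proof of Theorem 4.3

For $\tau\ge1$, let $\mathcal M_{r,\tau}$ be the set of positive semidefinite $R\times R$ matrices of rank at most $r$ and norm at most $\tau$.

**From matrices to heads.** Suppose $\sqrt\tau\,u\in\mathcal U_R$. Choose $U\in\mathbb R^{d\times R}$ with orthonormal columns whose span contains the range of $W$. Form $G$ from the tokens $U^\top(Wx_i+b)$, and put $b_\perp=b-UU^\top b$. For $M\in\mathcal M_{r,\tau}$ let $T_M=UM^{1/2}U^\top$. Substitution in (1) gives

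$$g(u,X)_i=UG(I)_i+g((0,b_\perp),X)_i,\qquad UG(M)_i=T_M\,g(T_Mu,X)_i. \tag{10}$$

We have $T_Mu\in\mathcal U_r$. Expand $T_M$ in its at most $r$ eigenprojections $vv^\top$ with nonzero eigenvalue, and write $vv^\top=\frac12[I-(I-2vv^\top)]$. By (2), $UG(M)$ is a combination of at most $2r$ heads from $\mathcal U_r$, with gain at most $r\sqrt\tau$.

**Lemma A.3.** *Let $2\le r<R$ and $\sqrt\tau\,u\in\mathcal U_R$. Define*

$$A_k=\begin{cases}k^{R-r}&\tau>1,\ R-r\text{ even},\\ k^{R-r}\log k&\tau>1,\ R-r\text{ odd},\\ k^{2(R-r)+2}&\tau=1.\end{cases}$$

*Then $\Gamma_r(u,\delta)\le CA_k$ for $k=\lceil C\log(2+1/\delta)\rceil\ge2$, where $C$ depends only on $R,\rho,\tau$.*

*Proof.* We first show that

$$|f(I)|\le CA_k\sup_{\mathcal M_{r,\tau}}|f|\qquad\text{for all }f\in\mathcal P_k. \tag{11}$$

Suppose $|f|\le1$ on $\mathcal M_{r,\tau}$. Then $F$ has degree at most $k$ and is bounded by $1$ on the convex body $\{0\preceq S\preceq\tau I\}$. Its derivatives of order $j$ are $O(k^{2j})$ on the body, by Markov's inequality (Wilhelmsen, 1974). They are $O(k^j)$ on compact subsets of the interior, by Bernstein's inequality. The point $I$ is interior when $\tau>1$.

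For an even gap, formula (4) applied to $f$ now gives $O(k^{R-r})$ when $\tau>1$, and $O(k^{2(R-r)})$ when $\tau=1$.

For gap one and $\tau=1$, formula (9) gives $O(k^4)$. For gap one and $\tau>1$, the invariance of $F$ gives

$$(1-t)\,\partial_{12}^2F(D_t)=2(\partial_{11}-\partial_{22})F(D_t).$$

By Bernstein's inequality on $[0,\tau]$, the right side is $O(k/\sqrt t)$. Use this for $t\le1-1/k$, and use $\partial_{12}^2F(D_t)=O(k^2)$ for larger $t$. Then (9) gives $O(k\log k)$.

For a larger odd gap, first reduce to $\mathcal M_{r+1,\sqrt\tau}$ by the even case. Write each matrix there as $B^\top B$ with $B\in\mathbb R^{(r+1)\times R}$. The function $A\mapsto f(B^\top AB)$ lies in $\mathcal P_k$ in dimension $r+1$, so the gap-one bound applies to it with $\sqrt\tau$ in place of $\tau$. This proves (11).

By separation in the finite-dimensional dual of $\mathcal P_k$, inequality (11) yields finitely many $M_j\in\mathcal M_{r,\tau}$ and weights such that

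$$f(I)=\sum_j\lambda_jf(M_j)\quad\text{on }\mathcal P_k,\qquad\sum_j|\lambda_j|\le CA_k.$$

By (7), $|G(I)_i-\sum_j\lambda_jG(M_j)_i|\le CA_ke^{-ck}\le\delta$. Now apply (10). □

*Proof of Theorem 4.3.* The first inequality follows from $\mathcal U_2\subset\mathcal U_R$, and the case $R=2$ is trivial. For $R>2$, fix $p$ as in (3) and take a maximizing $u\in\mathcal U_R$. Approximate it by Lemma A.3 with $r=2$, $\tau=1$ and $\delta=\gamma_R/2$. Pairing with $p$ gives

$$\frac{\gamma_R}2\le C\log^{2R-2}(2+1/\gamma_R)\,\max_{u'\in\mathcal U_2}\sum_{n,i}p_{ni}\cdot g(u',X_n)_i.$$

Minimize over $p$. □

### A.4. Proof of Theorem 4.4

Write $x_{ni}$ for token $i$ of $X_n$. From (1),

$$g(u,X)_i=Wx_i+2b+W\nabla\Lambda_X\big(W^\top(Wx_i+b)\big). \tag{12}$$

**Part (i).** Replace $\Lambda_X$ by $\Lambda_{X,k}$ in (12), and call the result $g_k$. The error is at most $Ce^{-ck}$. Suppose that $\sum_n|\mu_n|=1$ and $\sum_n\mu_ng_k(u,X_n)_1=0$ for all $u\in\mathcal U_r$. Then taking $p_{n1}=\mu_ne_1$, with all other entries zero, gives $\gamma_r\le Ce^{-ck}$.

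For $r=d$, it suffices that $\mu$ annihilate the constant $1$, the coordinates of $x_{n1}$, and each product of a monomial of degree at most $k$ in $x_{n1}$ with a coefficient of $\Lambda_{X_n,k}$. These are $O(k^{2d})$ linear conditions.

For $r=1$, write $W=va^\top$ with $|v|=1$, and put $t=v\cdot b$. Then

$$g_k(u,X)_1=2b+v\big[a\cdot x_1+a\cdot\nabla\Lambda_{X,k}\big((a\cdot x_1+t)a\big)\big].$$

The bracket is a polynomial of degree at most $2k$ in $(a,t)\in\mathbb R^{d+1}$, so $O(k^{d+1})$ conditions suffice.

In each case, take the largest $k$ for which there are fewer than $N$ conditions. Small $N$ are absorbed into $C$.

**Part (ii).** By Theorem 4.3 it suffices to bound $\gamma_d$. Let $k$ be the least integer with $k^{2d}>Nm$. Write $\Lambda_X(\xi)=\sum_\beta\kappa_\beta(X)\xi^\beta$ near $0$. Each $\kappa_\beta$ is a polynomial of degree $|\beta|$ in $X$, symmetric in the tokens.

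*Step 1: isolating a sample.* Consider the polynomials

$$\phi(x,X)=\sum_{\alpha,\beta}t_{\alpha\beta}\,x^\alpha\kappa_\beta(X),$$

where $\alpha\in\{0,\dots,k-1\}^d$ and $\beta\in\{2(k+m+j):0\le j<k\}^d$. There are $k^{2d}$ coefficients. For each $n$ we can therefore choose $\phi_n$ with $\max|t_{\alpha\beta}|=1$ that vanishes at all $(x_{n'i},X_{n'})$ with $n'\ne n$. Choose it by a fixed measurable rule from the other samples, so that it is independent of $X_n$.

On a test sample,

$$\phi_n(x_1,X)=\sum_{\alpha,\beta}t_{\alpha\beta}\,\frac{a_{|\beta|-1}}{|\beta|}\,\frac{|\beta|!}{\beta!}\,z^\alpha h^\beta.$$

By (6) and a rescaling of (5), $\sup_{X\in\Omega}|\phi_n(x_1,X)|\ge e^{-Ck}$. By symmetry, the same holds with any $x_i$ in place of $x_1$.

The inequality of Brudnyi & Ganzburg (1973) states that a polynomial $P$ of degree $\ell$ on a convex body $K\subset\mathbb R^D$ satisfies

$$\sup_K|P|\le(4D|K|/|E|)^\ell\sup_E|P|$$

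for every $E\subset K$ of positive measure. Apply it on $\Omega$, conditionally on the other samples. For each $(n,i)$ it gives $|\phi_n(x_{ni},X_n)|\ge N^{-Ck}$, except with probability $1/(2mN^2)$.

Also, except with probability $1/(2N)$, the first coordinates of the tokens within each sample are $cN^{-2}$-separated. We work on the event, of probability at least $1-1/N$, where all these bounds hold.

*Step 2: isolating a token.* Let $p$ attain the minimum in (3) for $r=d$. Let $p_{n_0i_0}$ be its largest entry, let $v$ be the direction of that entry, and put $\mu_{ni}=p_{ni}\cdot v$. Then $\sum|\mu_{ni}|\le1$ and $\mu_{n_0i_0}\ge1/(Nm)$.

Multiply $\phi_{n_0}$ by $\prod_{i\ne i_0}e_1\cdot(x-x_{n_0i})$. The product vanishes at every $(x_{ni},X_n)$ except the one indexed by $(n_0,i_0)$, where its modulus is at least $N^{-Ck}$. Its coefficients on the $x^\alpha\kappa_\beta$ have absolute sum at most $2^mk^{2d}$. Hence there are $\alpha,\beta$, with $\alpha<\beta$ in every coordinate and $|\beta|\le Ck$, such that

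$$\Big|\sum_{n,i}\mu_{ni}\,x_{ni}^\alpha\,\kappa_\beta(X_n)\Big|\ge N^{-Ck}. \tag{13}$$

*Step 3: detecting this sum with a head.* Define

$$\Psi(w,b)=\sum_{n,i}\mu_{ni}\;e_1\cdot g\big((\operatorname{diag}w,b),X_n\big)_i.$$

This function is holomorphic and uniformly bounded on a fixed polydisc. The matrix $ve_1^\top$ is half the difference of two orthogonal matrices. By (2), it follows that $|\Psi|\le\gamma_d$ for small real $(w,b)$.

By (12), the nonlinear part of $e_1\cdot g$ at a token $x$ is

$$\partial_{b_1}\sum_\beta\kappa_\beta(X)\sum_{\alpha\le\beta}\binom\beta\alpha x^\alpha\,w^{\alpha+\beta}\,b^{\beta-\alpha}.$$

The exponents of $w$ and $b$ determine $(\alpha,\beta)$. Thus the coefficient of $w^{\alpha+\beta}b^{\beta-\alpha-e_1}$ in $\Psi$ is a positive integer times the sum in (13). Lemma A.2, with $\lceil k\log N\rceil$ in place of $k$, gives $\gamma_d\ge N^{-Ck}$. □

### A.5. Proof of Proposition 5.1

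Let $R=\operatorname{rank}W$ and let $U$ be as in Appendix A.3. Choose $T\in\mathbb R^{d\times R}$ with $WT=U$. The samples

$$x_i=T\big(z+(i-1)h\big)$$

lie in $\Omega$ for $(z,h)$ in a small ball of $\mathbb R^{2R}$. Record only the first token's output, in the direction $Ue_1$. Up to an affine function of $z$, the target becomes

$$f(z,h)=h_1\,\sigma(h\cdot\xi),\qquad\xi=z+U^\top b. \tag{14}$$

The part of its Taylor series of bidegree $(\ell,\ell+1)$ in $(z,h)$ is $a_\ell\,h_1(h\cdot z)^\ell$.

A head of rank at most one is a smooth function of $(a\cdot z,a\cdot h)$ for a single vector $a$. It is therefore annihilated by

$$\mathcal J=\partial_{z_1}\partial_{h_2}-\partial_{z_2}\partial_{h_1},$$

as are affine functions. However, $\partial_{h_2}\mathcal Jf(0)=-a_1\ne0$. Choose a smooth $\chi$, compactly supported in the ball, with $\int\chi\,\mathcal Jf\ne0$. Integration by parts shows that every sum of such heads has uniform error at least $|\int\chi\,\mathcal Jf|/\|\mathcal J\chi\|_{L^1}$. □

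### A.6. Proof of Theorem 5.2

**Upper bound on the gain.** Choose $\tau>1$ with $\sqrt\tau\,u\in\mathcal U_R$, and apply Lemma A.3.

**Upper bound on the number of heads.** Let $R-r=2q$, and write the right side of (4) as $\mathbb E_V\,\mathcal DG(V)$. For $f\in\mathcal P_k$, the function $\mathcal Df(V)$ is a polynomial of degree at most $2k$, invariant under $V\mapsto VO$ for $O\in O(2)$. By the first fundamental theorem for the orthogonal group, it is a polynomial of degree at most $k$ in $VV^\top$.

A dense set of the projections $VV^\top$ has the form $Z(Z^\top Z)^{-1}Z^\top$, where $Z=\binom{I_2}{A}$ and $A\in\mathbb R^{2q\times2}$. After multiplication by $\det(Z^\top Z)^k$, the function $\mathcal Df$ becomes a polynomial of degree at most $4k$ in $A$. The functions $\mathcal Df$ therefore span a space of dimension $O(k^{4q})$.

Carathéodory's theorem gives $O(k^{4q})$ nodes $V_j$ and probability weights $\pi_j$ that integrate this space exactly. By (4) and (7),

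$$\Big|G(I)_i-\sum_j\pi_j\,\mathcal DG(V_j)_i\Big|\le Ce^{-ck}.$$

Replace the derivatives in $\mathcal D$ by finite differences on a grid of $(2q+1)^3$ points near $S=I$. The derivatives of $G$ of order at most $2q+1$ are bounded uniformly in $X$ and $m$. A sufficiently fine grid therefore adds error at most $\delta/2$ and uses only matrices in $\mathcal M_{r,\tau}$. Taking $k=O(L)$ and applying (10) gives $O(L^{2(R-r)})$ heads.

For an odd gap, append a zero coordinate to the tokens and use the even case in dimension $R+1$. The first $R$ coordinates of the enlarged $G(M)$ equal $G(M')$, where $M'\in\mathcal M_{r,\tau}$ is the leading block of $M$.

**Setting for the lower bounds.** Use the samples and the output coordinate of Appendix A.5. Up to an affine function of $z$, head $j$ takes the form

$$(v_j\cdot h)\,\sigma\big(h\cdot\eta_j(z)\big). \tag{15}$$

Here $\eta_j$ is affine and takes values in a subspace $E_j\subset\mathbb R^R$ of dimension $r$. Indeed, if $K_j$ is the key matrix, then $\eta_j$ is $(K_jT)^\top$ applied to the first token's query. This also covers untied heads. For heads in $\mathcal U_r$, the vectors $v_j$ and $\eta_j(z)$ are uniformly bounded.

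**Lower bound on the gain.** Suppose a controller of gain $\Gamma$ has error at most $\delta$. Let $k$ be the largest odd integer below $c_0L$, with $c_0$ chosen below. We may assume $\Gamma\le k^R$.

Fix $z$. As a function of $h$, the error is holomorphic and $O(k^R)$ on a fixed polydisc. Given a large $A$, Lemma A.2 provides $c_0$ such that, for small $\delta$, all its Taylor coefficients of order at most $Ak$ have modulus below $A^{-k}$.

For polynomials $P(\zeta)$ on $\mathbb R^R$, define

$$\mathcal E(P)=\partial_1P(\xi)-\sum_j\lambda_j\,v_j\cdot\nabla P(\eta_j(z)).$$

By (14) and (15), the part of the error of degree $\ell\ge2$ in $h$ is $(a_{\ell-1}/\ell)\,\mathcal E((h\cdot\zeta)^\ell)$. By (6),

$$|\mathcal E(\zeta^\beta)|\le|\beta|\,\pi^{|\beta|}A^{-k}\qquad\text{for even }|\beta|\le Ak. \tag{16}$$

We apply $\mathcal E$ to a polynomial concentrated near $\pm\xi$. Let $K(t)=\sin(k\arcsin t)/(kt)$. This is an even polynomial of degree $k-1$ with $K(0)=1$. It satisfies $|K(t)|\le\min(1,1/(k|t|))$ on $[-1,1]$, and $|K'|\le2k$ on $[-\frac12,\frac12]$. Let $B_0$ bound all $|\xi|$ and $|\eta_j(z)|$, and set

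$$P_0(\zeta)=(\zeta-\xi)_1\,K\Big(\frac{|\zeta-\xi|}{4B_0}\Big)^{R+2},\qquad P(\zeta)=P_0(\zeta)+P_0(-\zeta).$$

Then $\partial_1P_0(\xi)=1$, and $|\nabla P_0(\zeta)|\le C(1+k|\zeta-\xi|)^{-R}$ for $|\zeta|\le B_0$.

The polynomial $P$ is even and has degree at most $(R+2)k$. Its coefficients have absolute sum at most $C^k$, with $C$ independent of $A$. For $A$ large enough, (16) gives $|\mathcal E(P)|\le\frac12$. Since $\pm\eta_j(z)\in E_j$,

$$\frac12\le C(1+k|\xi|)^{-R}+C\sum_j|\lambda_j|\big(1+k\operatorname{dist}(\xi,E_j)\big)^{-R}.$$

Integrate over $z$ in a fixed ball. Each decaying factor on the right has integral $O(k^{-(R-r)})$. Hence $1+\Gamma\ge ck^{R-r}\ge cL^{R-r}$.

**Lower bound on the number of heads.** Suppose $H$ heads of the form (15), with arbitrary weights, achieve error at most $\delta$.

*Step 1: annihilating the heads.* The factor $\sigma(h\cdot\eta_j(z))$ depends only on the projection of $(z,h)$ to $E_j'\times E_j$. Here $E_j'$ is the row space of the linear part of $\eta_j$, so its dimension is at most $r$.

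Let $P(z,h)$ be a real polynomial of bidegree $(k-1,k)$, and write $P(\partial)=P(\partial_z,\partial_h)$. By the Leibniz rule, $P(\partial)$ annihilates (15) if both $P$ and $v_j\cdot\nabla_hP$ vanish on $E_j'\times E_j$. It also annihilates functions of $z$ alone.

This imposes $O(Hk^{2r-2})$ linear conditions on a space of dimension at least $ck^{2R-2}$. So a nonzero solution exists for some

$$k\le C(H+1)^{1/(2(R-r))}. \tag{17}$$

Normalize its largest coefficient to have modulus one, and put $w=P(\partial)f/(2k-1)!$. By Cauchy's estimates, $|w|\le C^k$ on a fixed polydisc.

*Step 2: the target is not annihilated.* Let $Q=z_1P=\sum Q_{\alpha\beta}z^\alpha h^\beta$, which has bidegree $(k,k)$, and let $Q^*(z,h)=Q(h,z)$. Only the part of $f$ of bidegree $(2k-1,2k)$ contributes to $Q^*(\partial)w(0)$. That part is $a_{2k-1}\,\partial_{z_1}(h\cdot z)^{2k}/(2k)$.

A standard complex Gaussian vector $\zeta\in\mathbb C^R$ satisfies $\mathbb E\,e^{\zeta\cdot z+\bar\zeta\cdot h}=e^{h\cdot z}$. Therefore

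$$Q^*(\partial)w(0)=a_{2k-1}\,(Q^*Q)(\partial)\,e^{h\cdot z}\big|_{0}=a_{2k-1}\,\mathbb E\,|Q(\zeta,\bar\zeta)|^2.$$

The complex Hermite polynomials are orthogonal, with leading terms $\zeta^\alpha\bar\zeta^\beta$ and squared norms $\alpha!\beta!$. Keeping only the top degree in the Hermite expansion of $Q$ gives

$$\mathbb E\,|Q(\zeta,\bar\zeta)|^2\ge\sum_{\alpha,\beta}Q_{\alpha\beta}^2\,\alpha!\,\beta!\ge(k!)^2R^{-2k}.$$

On the other hand, $|Q^*(\partial)w(0)|$ is at most $R^{2k}(k!)^2$ times the largest modulus of a Taylor coefficient of $w$ of order $2k$. By (6), some such coefficient has modulus at least $(\pi R^2)^{-2k}$. Lemma A.2 gives $\|w\|_{L^2(B/2)}\ge c^k$, where $B$ is a fixed small ball centered at $0$, of radius $\epsilon_0$.

*Step 3: testing the error.* Let $e(z,h)$ be the approximation error, so that $|e|\le\delta$ on $B$ and $P(\partial)e=P(\partial)f$. Put

$$\chi=(\epsilon_0^2-|z|^2-|h|^2)^{2k}\,w.$$

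This function vanishes to order $2k$ on $\partial B$. It extends holomorphically to a fixed neighborhood of $\overline B$, with bound $C^k$. Integration by parts and Cauchy's estimates give

$$c^k\le\int_B\chi\,w=\frac1{(2k-1)!}\int_Be\;P(-\partial)\chi\le\delta\,C^k.$$

Thus $L\le Ck$, and (17) yields $H+1\ge cL^{2(R-r)}$. □
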